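# A Cauchy Law for the Roots of the Heteroscedastic Likelihood Equations in High-dimensional Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate likelihood-ratio test of Li and Yao starts from the likelihood equations of a regression with one variance per observation, and replaces their solution by the OLS estimator. We ask what happens if the equations are solved. With $n$ observations and $p$ covariates they have $\binom{n-1}{p}$ roots. We prove that the error of a root chosen at random is exactly multivariate Cauchy, for every $n>p$, whenever the joint law of covariates and errors is rotation invariant. This extends the Pillai–Meng theorem from one rational function to the branches of an algebraic function. For Gaussian data we obtain the exact joint law of all the residuals at a random root. Its likelihood ratio has an explicit limit law, with a logistic transition at $p=n/2$. We also show that some root is close to the OLS estimator if and only if $p/n\to0$, and we find the largest likelihood ratio among the roots up to a logarithmic error.

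## 1 Introduction

Our setting is the regression
$$y_i=X_i\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
with $1\times p$ covariate vectors $X_i$ and $1\le p<n$. Put $r_i(b)=y_i-X_ib$. If the errors are normal and each has its own unknown variance, the likelihood equations are $\sigma_i^2=r_i(b)^2$ and
$$\sum_{i=1}^n\frac{X_i'}{r_i(b)}=0. \tag{1}$$
At a solution $b$, the likelihood-ratio statistic for the hypothesis $H_0$ of equal variances, multiplied by $1/n$, is
$$T(b)=\log\Big(\frac1n\sum_{i=1}^n\hat\varepsilon_i^2\Big)-\frac1n\sum_{i=1}^n\log r_i(b)^2 .$$
Here $\hat\varepsilon=r(\hat\beta_0)$ is the residual vector of the OLS estimator $\hat\beta_0$.

Li and Yao (2015) derive these equations and warn that the resulting estimator is unreliable. They use $T_1=T(\hat\beta_0)$ instead, which tends to $\gamma+\log2$ under $H_0$, where $\gamma$ is Euler's constant. Later work, such as Bai, Pan and Yin (2016) and Shinkyu (2022), extends their second test, based on the coefficient of variation. The equations (1) seem to have been left aside. Where are their roots, does OLS approximate any of them, and what is $T$ there?

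The number of roots is known. The hyperplanes $\{r_i(b)=0\}$ cut $\mathbb R^p$ into cells. By a theorem of Varchenko (1995), each bounded cell contains exactly one root, its analytic centre, and there are no others. In general position the number of bounded cells is
$$N=\binom{n-1}{p}$$
(Buck, 1943). The likelihood is unbounded, and every root is a saddle point of it. Such counts are a central topic in algebraic statistics; see Catanese et al. (2006) and Friedman, Sturmfels and Wiesmann (2025). They do not describe the sampling distribution of the roots.

The closest distributional results concern Cauchy laws. Pillai and Meng (2016) proved a conjecture of Drton and Xiao (2016): if $U,V$ are independent $N(0,\Sigma)$ vectors, then any convex combination of the ratios $V_i/U_i$ is standard Cauchy. Their proof uses a rotation and a lemma going back to Pitman and Williams (1967). Pillai (2016) and Liu and Wang (2026) relax the normality assumption. Liu (2026) shows that the angle between a uniform direction and the logarithmic gradient of a hyperplane arrangement at that direction has a universal law.

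These results evaluate an explicit function at a random point. Solving (1) means *inverting* the logarithmic gradient, and the inverse is an algebraic function with as many as exponentially many branches. Aomoto and Forrester (2000) proved a Jacobian identity for the branches of a related map, but we know of no distributional result for the roots of (1).

In this paper we show that the Cauchy law survives the inversion, for every arrangement, provided that the branch is chosen at random. We then solve the Gaussian case exactly and deduce the behaviour of the nearest root, the typical root and the root of largest likelihood.

Section 2 states the results, Section 3 gives numerical values, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Main results

Let $k=n-p$ and $d=p+1$, and let $A=(\mathbf X,\varepsilon)$ be the $n\times d$ matrix of covariates and errors. We allow fixed weights $w_i>0$ with $\sum w_i=1$, and call *root* a real solution of $\sum_i w_iX_i'/r_i(b)=0$. The following assumptions will be used.

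- Assumption (a): Almost surely, $A$ has rank $d$, it has no zero row, and at least one root exists.
- Assumption (b): The errors are i.i.d. $N(0,\sigma^2)$, the $X_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular and are independent of the errors, and $w_i=1/n$.
- Assumption (c): As $n\to\infty$, $\min(p,k)\to\infty$ and $p/n\to\kappa\in[0,1]$.

Assumption (b) is the null model of Li and Yao. It implies (a), with exactly $N$ roots. Throughout, $\hat b$ denotes a root chosen uniformly at random given the data. A probability concerning $\hat b$ is thus an expected proportion of the roots.

### 2.1 A Cauchy law for the roots

The standard $p$-variate Cauchy law has density proportional to $(1+|b|^2)^{-(p+1)/2}$ and characteristic function $e^{-|\xi|}$.

**Theorem 1.** *Suppose that Assumption (a) holds.*

*(i) If the law of $A$ is invariant under rotations in the plane of its $j$-th and last columns, then $\hat b_j-\beta_j$ is standard Cauchy.*

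*(ii) If $AO$ has the law of $A$ for every $d\times d$ orthogonal matrix $O$, then $\hat b-\beta$ is standard $p$-variate Cauchy.*

*Both statements also hold with $\hat b$ replaced by the average of all the roots.*

Under (b), therefore, $\Sigma^{1/2}(\hat b-\beta)/\sigma$ is standard Cauchy for all $n>p$. This is also the law of the exact fit through $p$ observations, so the other $n-p$ observations bring no improvement at all.

The rows of $A$ need not be independent. Part (i) applies, for instance, when one covariate column and the error vector are independent $N(0,\Omega)$ vectors for any $\Omega$, and the other columns are arbitrary constants.

Theorem 1 rests on a deterministic fact. For a real matrix $A$ with rows $a_i$, define
$$F_A(t)=\sum_{i=1}^n\frac{w_i\,a_i}{a_i\cdot t},$$
the gradient of $\sum_i w_i\log|a_i\cdot t|$.

**Lemma 1.** *Let $A$ be a real $n\times d$ matrix of rank $d$ with no zero row. Let $u,v\in\mathbb R^d$, and suppose that $F_A(t)=u$ has a real solution. Put*
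$$z_\theta=u\cos\theta+v\sin\theta,\qquad \dot z_\theta=-u\sin\theta+v\cos\theta .$$
*Then $F_A(t)=z_\theta$ has the same number $m\ge1$ of real solutions for all but finitely many $\theta\in[0,2\pi)$. If $\theta$ is uniform, and $\hat t$ is either a uniformly chosen solution or the average of the solutions, then $-\hat t\cdot\dot z_\theta$ is standard Cauchy.*

When $A$ is the identity matrix, the only solution is $t_i=w_i/(z_\theta)_i$. Lemma 1 then reduces to the lemma used by Pillai and Meng, and taking $(u,v)=(U,V)$ gives their theorem.

### 2.2 The distance from least squares

We measure distance from the OLS estimator by the scale-free quantities
$$D(b)=\frac{|\mathbf X(b-\hat\beta_0)|}{|\hat\varepsilon|},\qquad D_*=\min_{b\text{ a root}}D(b).$$

**Theorem 2.** *Suppose that Assumption (b) holds.*

*(i) $D(\hat b)^2/\{1+D(\hat b)^2\}$ has the $\mathrm{Beta}(p/2,1/2)$ law.*

*(ii) $P(D_*\le\rho)\le(en\rho/p)^p$ for every $\rho>0$.*

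*(iii) If $p/n\to0$, then $D_*=O_P(p/n)$.*

*In particular, $D_*\to0$ in probability if and only if $p/n\to0$, and its exact order is then $p/n$.*

When $p/n\to0$, the sampling error $D(\beta)$ of OLS has the larger order $\sqrt{p/n}$, so OLS does approximate a root. When $p$ is proportional to $n$, it approximates none of them.

### 2.3 The exact law of the residuals

Let $\varphi$ be the standard normal density. For $\delta>0$, the function
$$g_\delta(\xi)=\varphi(\xi-\delta/\xi)$$
is a probability density on $\mathbb R$. Construct a random vector $x\in\mathbb R^n$ in three steps.

1. Draw $(\alpha,\lambda)\in(0,\infty)^2$ with density $\sqrt{2/\pi}\,(\alpha+\lambda)e^{-(\alpha+\lambda)^2/2}$.
2. Draw a uniform subset $J\subset\{1,\dots,n\}$, of size $p+1$ with probability $\alpha/(\alpha+\lambda)$ and of size $p$ otherwise.
3. Draw $\xi_1,\dots,\xi_n$ independently from $g_\delta$ with $\delta=\alpha\lambda/n$, and set
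$$x_i=\frac{\xi_i}{\alpha}\quad(i\notin J),\qquad x_i=\frac{\lambda}{n\,\xi_i}\quad(i\in J).$$

The law in step 1 is free of $n$ and $p$. It is that of the modulus of a Brownian motion and its local time at zero, both at time one.

**Theorem 3.** *Suppose that Assumption (b) holds. Let $\chi>0$ be independent of the data and of $\hat b$, with $\chi^2$ chi-squared on $p+1$ degrees of freedom. Then $r(\hat b)/(\sigma\chi)$ has the same law as $x$.*

The Mellin transform of $\chi$ has no zeros, so this determines the law of $r(\hat b)$. For large $n$ the $\xi_i$ are nearly standard normal. A typical root thus nearly interpolates $p$ or $p+1$ observations, whose residuals are smaller than the others by a factor of order $n$.

The proof uses the following lemma, in which $\mathcal E_j$ is the $j$-th elementary symmetric polynomial.

**Lemma 2.** *In the setting of Theorem 3, the density of $r(\hat b)/(\sigma\chi)$ at $x\in\mathbb R^n$ is proportional to*
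$$\frac{k\,\mathcal E_p(\nu)+n(p+1)\,\mathcal E_{p+1}(\nu)}{(1+|x|^2)^{(k+1)/2}\,(1+\sum_i\nu_i)^{(p+2)/2}},\qquad \nu_i=\frac1{(nx_i)^2}.$$

### 2.4 The likelihood ratio at a root

The statistic $T_1$ is never negative. At a root, $T(b)>0$ means that the root has a larger likelihood than the best homoscedastic fit, and this can fail.

**Theorem 4.** *Suppose that Assumptions (b) and (c) hold, and put*
$$\mu_n=\Big(\frac{2p}{n}-1\Big)(\log n-\gamma-\log2)+\log\frac kp .$$
*Then, with $(\alpha,\lambda)$ as in step 1,*
$$T(\hat b)-\mu_n\ \xrightarrow{\ \mathcal D\ }\ 2(1-\kappa)\log\alpha-2\kappa\log\lambda .$$
*For $\kappa=1/2$ the limit is standard logistic. For every $\kappa$,*
$$P\{T(\hat b)>0\}=\frac1{1+n^{1-2p/n}}+o(1).$$

Thus almost all roots fit worse than the null model when $\kappa<1/2$, and almost all fit better when $\kappa>1/2$. The transition occurs in a window of width $n/\log n$ around $p=n/2$.

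A common rule for equations with several roots is to take the one of largest likelihood. Here that rule gives a statistic of order $n$ under the null.

**Theorem 5.** *Suppose that Assumptions (b) and (c) hold with $0<\kappa<1$. Then*
$$\max_{b\text{ a root}}T(b)=\frac{2p}{n}\log\binom{n-1}{p}+O_P(\log n).$$

## 3 Numerical illustration

Table 1 evaluates the formulas for $n=500$, one of the sample sizes used by Li and Yao. It involves no simulation. The second row is $p/(3n)$, for which the bound of Theorem 2(ii) is below $0.01$. For comparison, $T_1$ is close to $1.27$ in every column.

**Table 1.** The roots under Assumption (b) for $n=500$.

| $p/n$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\log_{10}N$ | 69.3 | 131.1 | 148.8 | 130.7 | 68.4 |
| 99% lower bound for $D_*$ | 0.033 | 0.100 | 0.166 | 0.233 | 0.300 |
| Centring $\mu_n$ in Theorem 4 | −1.76 | −1.13 | 0 | 1.13 | 1.76 |
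| Leading term in Theorem 5 | 32 | 181 | 343 | 421 | 283 |

## 4 Conclusion and discussion

The heteroscedastic likelihood equations have exponentially many roots in high dimension, yet their sampling distribution is explicit. The results leave the null theory of $T_1$ untouched, but they change its interpretation. When $p$ is proportional to $n$, OLS is not near any root, and $T_1$ approximates the likelihood ratio neither at a typical root nor at the best one.

Theorems 1, 3 and 4 average over both the data and the choice of root. We have not proved that the empirical distribution of the roots of a single data set converges. Nor have we found the fluctuations in Theorem 5, or the behaviour of $T$ at the roots under alternatives.

## A Technical proofs

By translation we take $\beta=0$. Under (b) we also take $\Sigma=\mathbf I$ and $\sigma=1$, since the corresponding linear change of variables preserves $D$, $T$ and $r/\sigma$. Then $A$ has i.i.d. standard normal entries.

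### A.1 The gradient map and related results

The dot product is bilinear, also on $\mathbb C^d$, and $\mathsf e_1,\dots,\mathsf e_d$ is the standard basis. For $c\ne0$ and orthogonal $O$,
$$t\cdot F_A(t)=1,\qquad F_A(ct)=F_A(t)/c,\qquad F_{AO}(t)=O'F_A(Ot). \tag{2}$$
By the first identity, the real solutions of $F_A(t)=\mathsf e_d$ are exactly the vectors $t=(-b,1)$ with $b$ a root. For these, $At=r(b)$.

The Jacobian matrix of $F_A$ is $-H(t)$, where
$$H(t)=\sum_i\frac{w_i\,a_ia_i'}{(a_i\cdot t)^2}.$$
Call a complex solution of $F_A(t)=z$ *simple* if $\det H(t)\neq0$. If $z$ is real, every solution satisfies
$$0=\operatorname{Im}t\cdot\operatorname{Im}F_A(t)=-\sum_i w_i\frac{(a_i\cdot\operatorname{Im}t)^2}{|a_i\cdot t|^2}.$$
Since $A$ has rank $d$, the solution is real. It is then simple, because $H(t)$ is positive definite.

### A.2 Proof of Lemma 1

Obtaining Cauchy laws from boundary values of holomorphic functions is a classical idea (Letac, 1977), also used by Liu (2026). What is needed here is control of all the branches at once, which inequality (3) below provides.

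**The branches.** Let $\theta$ be complex. Then $z_\theta$ and $\dot z_\theta$ are Laurent polynomials in $\omega=e^{i\theta}$. By Bézout's theorem, the number of simple solutions of $F_A(t)=z_\theta$ is bounded uniformly in $\omega\ne0$. Let $m$ be its maximum, and let $\mathcal U$ be the set of $\omega$ where the maximum is attained. The hypothesis gives $m\ge1$.

The set $\mathcal U$ is nonempty, and it is open by the inverse function theorem. It is the projection of the constructible set of tuples $(\omega,t^1,\dots,t^m)$ in which the $t^l$ are distinct simple solutions. By Chevalley's theorem it is constructible, hence finite or cofinite in $\mathbb C$. So $\mathcal U$ is cofinite.

On $\mathcal U$ the $m$ simple solutions are locally holomorphic in $\omega$. For real $\theta$ they are real and are the only solutions, by Section A.1. This proves the first assertion.

**A disc containing every branch.** Suppose that $\eta=\operatorname{Im}\theta>0$, that is, $|\omega|<1$. Let $t$ be a solution and put $q=-t\cdot\dot z_\theta$. We have $t\cdot z_\theta=1$ and
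$$|t\cdot\overline{z_\theta}|=|\bar t\cdot F_A(t)|=\Big|\sum_i w_i\frac{\overline{a_i\cdot t}}{a_i\cdot t}\Big|\le1 .$$
Because $u$ and $v$ are real,
$$\overline{z_\theta}=z_{\theta-2i\eta}=z_\theta\cosh2\eta-i\dot z_\theta\sinh2\eta .$$
Hence $|\cosh2\eta+iq\sinh2\eta|\le1$, or equivalently
$$|q-i\coth2\eta|\le\frac1{\sinh2\eta}. \tag{3}$$
This disc lies in the upper half-plane and shrinks to the point $i$ as $\omega\to0$.

**The mean value.** Fix $\tau>0$, and let $q_1,\dots,q_m$ be the values of $q$ at the simple solutions. Let $\Psi(\omega)$ be either
$$\frac1m\sum_l e^{i\tau q_l}\qquad\text{or}\qquad\exp\Big(\frac{i\tau}m\sum_lq_l\Big).$$
Being symmetric in the branches, $\Psi$ is single-valued and holomorphic on $\mathcal U$. By (3), $|\Psi|\le1$ inside the unit disc and $\Psi(\omega)\to e^{-\tau}$ as $\omega\to0$. Its finitely many singularities inside the disc are therefore removable.

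The function is also continuous at all but finitely many points of the unit circle. The mean value property and dominated convergence give
$$\frac1{2\pi}\int_0^{2\pi}\Psi(e^{i\theta})\,d\theta=e^{-\tau}.$$
The left side is the characteristic function at $\tau$ of the real variable $-\hat t\cdot\dot z_\theta$. This variable is thus standard Cauchy. ∎

### A.3 Proof of Theorem 1

Let $h\in\mathbb R^p$ be a unit vector, and take $u=\mathsf e_d$ and $v=(h,0)$. Let $O_\theta$ be the rotation that sends $u$ to $z_\theta$ and $v$ to $\dot z_\theta$, and fixes their orthogonal complement.

By (2), $b$ is a root for the data $AO_\theta$ if and only if $t=O_\theta(-b,1)$ solves $F_A(t)=z_\theta$. In that case $h\cdot b=-t\cdot\dot z_\theta$.

Let $\theta$ be uniform and independent of $A$, and apply Lemma 1 conditionally on $A$. For the data $AO_\theta$, the projection on $h$ of a random root, or of the average root, is standard Cauchy.

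In case (i), $AO_\theta$ has the law of $A$ when $h$ is the $j$-th basis vector. In case (ii) this holds for every $h$, so the characteristic function is $e^{-|\xi|}$. ∎

### A.4 Proof of Theorem 2

(i) Let $A=WR$ be the QR decomposition with positive diagonal. Write $W=(W_1,W_2)$, where $W_2$ is the last column. Then $\mathbf X=W_1R_{11}$ and $\hat\varepsilon=|\hat\varepsilon|W_2$, so
$$r(b)=|\hat\varepsilon|\,(W_2-W_1c),\qquad c=R_{11}(b-\hat\beta_0)/|\hat\varepsilon| .$$
Thus $b$ is a root for $A$ if and only if $c$ is a root for $W$, and $|c|=D(b)$.

The matrix $W$ is a Haar frame, so Theorem 1(ii) applies to it. Hence $D(\hat b)^2$ is distributed as a ratio of independent chi-squared variables with $p$ and $1$ degrees of freedom. This proves (i).

(ii) The ratio of the $\mathrm{Beta}(p/2,1/2)$ density to the $\mathrm{Beta}(p/2,1)$ density is increasing. The former law therefore gives mass at most $y^{p/2}$ to $[0,y]$. It follows that
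$$P(D_*\le\rho)\le N\,P\{D(\hat b)\le\rho\}\le N\rho^p\le(en\rho/p)^p .$$

(iii) The cell containing $\hat\beta_0$ is bounded. Indeed, a direction of recession $h$ satisfies $\hat\varepsilon_iX_ih\le0$ for all $i$. These terms sum to zero, so $\mathbf Xh=0$ and $h=0$. The cell thus contains a root $b$. The vector $r(b)$ has the same signs as $\hat\varepsilon$, and $D(b)$ is the tangent of the angle between them.

Let $\mathcal V$ be the column space of $A$. The pairs $(\mathcal V,\hat\varepsilon/|\hat\varepsilon|)$ and $(\mathcal V,\varepsilon/|\varepsilon|)$ each consist of a $d$-dimensional subspace and a unit vector in it. Both laws are invariant under the orthogonal group of $\mathbb R^n$, which acts transitively on such pairs, so the laws coincide. It therefore suffices to show that all vectors $a\varepsilon-\mathbf Xh$ with the signs of $\varepsilon$ lie within an angle $O_P(p/n)$ of $\varepsilon$.

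Fix an integer $M$, and let $I$ index the $Mp$ smallest values of $|\varepsilon_i|$. The vectors $G_i=\operatorname{sign}(\varepsilon_i)X_i$ are i.i.d. standard normal and independent of $\varepsilon$. The symmetrisation and contraction inequalities (Ledoux and Talagrand, 1991) give
$$E\sup_{|h|=1}\Big|\frac1{Mp}\sum_{i\in I}(G_ih)_+-\frac1{\sqrt{2\pi}}\Big|\le\frac4{\sqrt M}.$$
With probability at least $1-22/\sqrt M$, we therefore have $\max_{i\in I}G_ih\ge|h|/5$ for all $h$.

The sign condition says that $a|\varepsilon_i|>G_ih$ for all $i$. On the above event it forces $a>0$ and $|h|\le5a\max_{i\in I}|\varepsilon_i|$, whence
$$\frac{|\mathbf Xh|}{a|\varepsilon|}\le\frac{5\|\mathbf X\|}{|\varepsilon|}\max_{i\in I}|\varepsilon_i|=O_P(p/n).$$
Since $M$ is arbitrary, (iii) follows. The last assertion of the theorem follows from (ii) and (iii). ∎

### A.5 Proof of Lemma 2

**Randomising the right-hand side.** Let $z\sim N(0,\mathbf I_d)$ be independent of $A$, and choose an orthogonal $O=O(z)$ with $O\mathsf e_d=z/|z|$. Then $AO$ is a standard normal matrix independent of $z$.

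By (2), $F_A(t)=z$ if and only if $t^*=|z|O't$ solves $F_{AO}(t^*)=\mathsf e_d$. The residual vector of this root is $AOt^*=|z|At$. Hence $r(\hat b)/\chi$ has the law of $A\hat t$, where $\hat t$ is uniform among the $N$ solutions of $F_A(t)=z$.

Let $\varphi_d$ be the density of $z$. For measurable $f\ge0$, the area formula gives
$$N\,Ef(A\hat t)=\int_{\mathbb R^d}E\big[f(At)\,\varphi_d(F_A(t))\det H(t)\big]\,dt . \tag{4}$$

**The integrand.** Fix $t$, and put
$$\alpha=1/|t|,\qquad x=At,\qquad s_i=1/(nx_i),\qquad S=\operatorname{diag}(s).$$
In an orthonormal basis starting with $\alpha t$, we have $A=(\alpha x,G)$. Here $x\sim N(0,\alpha^{-2}\mathbf I_n)$, and $G$ is an independent $n\times p$ standard normal matrix. In this basis,
$$F_A(t)=(\alpha,G's),\qquad H(t)=nA'S^2A,\qquad SA=\Big(\frac\alpha n\mathbf 1,\,SG\Big).$$
With $\Pi=\mathbf I-\mathbf 1\mathbf 1'/n$, it follows that $\det H(t)=n^p\alpha^2\det(G'S\Pi SG)$.

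Put $\nu_i=s_i^2$ and $\Lambda=1+|s|^2$. The factor $e^{-|G's|^2/2}$ tilts each column of $G$ to $N(0,\mathbf I-ss'/\Lambda)$ and contributes a constant $\Lambda^{-1/2}$ per column. The columns of $\Pi SG$ then have covariance $\Pi K\Pi$, where
$$K=\operatorname{diag}(\nu)-\nu\nu'/\Lambda .$$
If $Y$ has $p$ independent $N(0,\Gamma)$ columns, the Cauchy–Binet formula shows that $E\det Y'Y$ is $p!$ times the coefficient of $\zeta^p$ in $\det(\mathbf I+\zeta\Gamma)$. Writing $[\zeta^p]$ for this coefficient, we get
$$E_G\big[e^{-|G's|^2/2}\det(G'S\Pi SG)\big]=p!\,\Lambda^{-p/2}\,[\zeta^p]\det(\mathbf I+\zeta\Pi K\Pi). \tag{5}$$

**The determinant.** For $\zeta>0$, put
$$B=\mathbf I+\zeta\operatorname{diag}(\nu),\qquad \mathcal P=\det B=\sum_j\mathcal E_j(\nu)\zeta^j,\qquad q=\mathbf 1'B^{-1}\nu=\frac{\partial_\zeta\mathcal P}{\mathcal P}.$$
Then $\mathbf 1'B^{-1}\mathbf 1=n-\zeta q$ and $\zeta\nu'B^{-1}\nu=\Lambda-1-q$. The rank-one update formulas give
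$$\det(\mathbf I+\zeta K)=\frac{\mathcal P\,(1+q)}{\Lambda},\qquad \mathbf 1'(\mathbf I+\zeta K)^{-1}\mathbf 1=n-\frac{\zeta q}{1+q}.$$
The determinant of the compression of $\mathbf I+\zeta K$ to $\mathbf 1^\perp$ is the product of these two quantities divided by $n$. Hence
$$\det(\mathbf I+\zeta\Pi K\Pi)=\frac{n\mathcal P+(n-\zeta)\,\partial_\zeta\mathcal P}{n\Lambda}.$$
Its coefficient of $\zeta^p$ is $\{k\,\mathcal E_p(\nu)+n(p+1)\,\mathcal E_{p+1}(\nu)\}/(n\Lambda)$.

**Integration over $t$.** In polar coordinates, $dt$ becomes a constant times $\alpha^{-p-2}d\alpha$. The density of $x$ given $t$ is proportional to $\alpha^ne^{-\alpha^2|x|^2/2}$. By (4) and (5), the required density is proportional to
$$\Lambda^{-(p+2)/2}\{k\,\mathcal E_p(\nu)+n(p+1)\,\mathcal E_{p+1}(\nu)\}\int_0^\infty\alpha^ke^{-\alpha^2(1+|x|^2)/2}\,d\alpha .$$
The integral is a constant times $(1+|x|^2)^{-(k+1)/2}$. ∎

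### A.6 Proof of Theorem 3

The map $\xi\mapsto\xi-\delta/\xi$ is two-to-one onto $\mathbb R$, and the two preimages of a point add up to that point. It therefore preserves Lebesgue measure, so $g_\delta$ is a density. Note also that $g_\delta(\delta/\xi)=g_\delta(\xi)$.

With $\delta=\alpha\lambda/n$, the conditional density of $x_i$ in step 3 is consequently
$$\alpha g_\delta(\alpha x_i)\quad(i\notin J),\qquad \frac{n\lambda}{\alpha}\,\nu_i\,\alpha g_\delta(\alpha x_i)\quad(i\in J). \tag{6}$$

Write the two factors in the denominator of Lemma 2 as gamma integrals. The reciprocal of the denominator is then proportional to
$$\int_0^\infty\!\!\int_0^\infty\alpha^k\lambda^{p+1}e^{-(\alpha^2+\lambda^2)/2}\prod_ie^{-(\alpha^2x_i^2+\lambda^2\nu_i)/2}\,d\alpha\,d\lambda .$$
Each factor in the product equals $\sqrt{2\pi}\,e^{-\delta}g_\delta(\alpha x_i)$. Up to a constant, the integrand is therefore
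$$\alpha^{-p}\lambda^{p+1}e^{-(\alpha+\lambda)^2/2}\prod_i\alpha g_\delta(\alpha x_i).$$

Now expand the numerator of Lemma 2 as a sum over subsets $J$ of size $p$ or $p+1$. By (6), the term indexed by $J$ is the conditional density in step 3 multiplied by
$$n^{-p}e^{-(\alpha+\lambda)^2/2}\times\begin{cases}k\lambda,&|J|=p,\\ (p+1)\alpha,&|J|=p+1.\end{cases}$$
Since $k\binom np=(p+1)\binom n{p+1}$, these weights are proportional to the law of $(\alpha,\lambda,J)$ in steps 1 and 2. ∎

### A.7 Proof of Theorem 4

Put $x=r(\hat b)/\chi$, $\kappa_n=p/n$ and $\gamma_0=\gamma+\log2$. Under (c), both $|\hat\varepsilon|^2/k$ and $\chi^2/p$ tend to $1$ in probability. Therefore
$$T(\hat b)=\log\frac kp-\log n-\frac1n\sum_i\log x_i^2+o_P(1).$$
We compute the law of the sum from Theorem 3.

Given $(\alpha,\lambda)$, we have $\delta\to0$, $g_\delta\to\varphi$ pointwise, and $g_\delta\le e^\delta\varphi$. The conditional mean of $\log\xi_i^2$ thus tends to $\int\varphi(\xi)\log\xi^2\,d\xi=-\gamma_0$, and its conditional variance is bounded. Chebyshev's inequality gives
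$$\frac1n\sum_i\log x_i^2=-2(1-\kappa_n)\log\alpha+2\kappa_n\log\frac\lambda n-(1-2\kappa_n)\gamma_0+o_P(1).$$
This proves the limit law. The ratio $\alpha/(\alpha+\lambda)$ is uniform on $(0,1)$, so $\log(\alpha/\lambda)$ is standard logistic.

If $\kappa=1/2$, then $\mu_n=(2\kappa_n-1)\log n+o(1)$. The formula for $P\{T(\hat b)>0\}$ follows because convergence to the logistic distribution function is uniform.

Suppose that $\kappa\ne1/2$. For $\kappa_n\le1/2$,
$$\mu_n=(2\kappa_n-1)(\log p-\gamma_0)-2\kappa_n\log\kappa_n+\log(1-\kappa_n),$$
and $\mu_n$ changes sign when $p$ and $k$ are exchanged. Hence $\mu_n=(2\kappa_n-1)\log\min(p,k)+O(1)$, which diverges with the sign of $2\kappa-1$. The probability and $1/(1+n^{1-2\kappa_n})$ then have the same limit, $0$ or $1$. ∎

### A.8 Proof of Theorem 5

Here $N$ grows exponentially in $n$, $\log N\le n\log2$, and $\log(|\hat\varepsilon|^2/n)=O_P(1)$.

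**Upper bound.** Let $\tau=1/(p+2)$ and $Z=\prod_i|x_i|^{-\tau}$, with $x$ as in Theorem 3. We have $g_\delta\le e^\delta\varphi$, $\int|\xi|^{\pm\tau}\varphi(\xi)\,d\xi\le e^{C\tau}$ and $n\tau=O(1)$. With $j=|J|$, it follows that
$$E(Z\mid\alpha,\lambda,J)\le C'n\,e^{\alpha\lambda}\alpha^{(n-j)\tau}\lambda^{-j\tau}.$$
Now $j\tau\le1-\tau$ and $e^{\alpha\lambda}e^{-(\alpha+\lambda)^2/2}=e^{-(\alpha^2+\lambda^2)/2}$. Integrating over $(\alpha,\lambda)$ gives $EZ=O(n^2)$.

The sum of $\prod_i|r_i(b)/\chi|^{-\tau}$ over all roots has mean $N\,EZ$. With probability tending to one, every term is therefore at most $Nn^3$. This yields
$$\max_bT(b)\le\frac{2(p+2)}n\log(Nn^3)+O_P(\log n),$$
which is the upper bound.

**Lower bound: a very small simplex.** We use a second moment argument like that of Karmarkar et al. (1986) for number partitioning.

For each of the $N$ subsets $I\subset\{1,\dots,n-1\}$ of size $p$, let $b_I=\mathbf X_I^{-1}\varepsilon_I$ be the exact fit. Let $t_I$ be the unit vector along $(-b_I,1)$, which is orthogonal to the rows $a_i$, $i\in I$. Define
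$$\mathcal B_I=\{|a_n\cdot t_I|\le\epsilon\},\qquad \epsilon=n^3/N .$$
This event is independent of the rows in $I$, and $P(\mathcal B_I)\sim\epsilon\sqrt{2/\pi}$.

Suppose that $|I\setminus I'|=\ell$. Given the common rows, the lines spanned by $t_I$ and $t_{I'}$ are independent and uniform in a space of dimension $\ell+1$. Bounding the bivariate normal density by its value at zero gives
$$P(\mathcal B_I\cap\mathcal B_{I'})\le\frac{2\epsilon^2}{\pi}c_\ell,\qquad c_\ell=E\{1-(t_I\cdot t_{I'})^2\}^{-1/2}.$$
The density of $|t_I\cdot t_{I'}|$ is proportional to $(1-y^2)^{(\ell-2)/2}$. So $c_\ell$ is finite for $\ell\ge2$ and tends to $1$ as $\ell\to\infty$.

For each $I$, at most $n^2$ sets $I'$ have $\ell\le1$, and $o(N)$ sets have $\ell$ below any fixed bound. The number $M$ of events that occur thus satisfies
$$EM\asymp n^3,\qquad EM^2\le n^2EM+\{1+o(1)\}(EM)^2 .$$
Hence $M/EM\to1$ in probability.

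**Lower bound: the simplex is not degenerate.** Call $I$ *good* if $\|\mathbf X_I^{-1}\|\le n^2$ and every entry of $c=X_n\mathbf X_I^{-1}$ has modulus at least $n^{-3}$. We claim that $P(I\text{ is good}\mid\mathcal B_I)\to1$.

Let $h_i$, $i\in I$, be the columns of $\mathbf X_I^{-1}$. Each $1/|h_i|$ is the modulus of a standard normal variable, so the first condition fails with probability at most $pn^{-3/2}$.

For the second condition, fix the rows in $I$ and the value of $a_n\cdot t_I$. Then $c_i=a_n\cdot(h_i,0)$ is normal, and its standard deviation is the distance from $(h_i,0)$ to the line $\mathbb Rt_I$. This distance is at least $1/|a_i|$, because $a_i\cdot t_I=0$ and $a_i\cdot(h_i,0)=1$. So the second condition fails with probability at most $pn^{-3}E|a_1|\to0$, and the claim holds.

By Markov's inequality, with probability tending to one $\mathcal B_I$ occurs for some good $I$. We may also assume that $|\varepsilon|\le n$ and $\|\mathbf X\|\le n/2$.

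**Lower bound: the root.** For such an $I$, we have $|b_I|\le n^3$, so $\Delta=r_n(b_I)$ satisfies $0<|\Delta|\le2n^6/N$. For every $b$,
$$r_n(b)-\sum_{i\in I}c_i\,r_i(b)=\Delta .$$
The points $b$ at which all $p+1$ terms on the left have the sign of $\Delta$ form an open simplex. Its facets lie in hyperplanes of the arrangement, so it contains a bounded cell and hence a root $b$.

At this root, $|r_i(b)|\le n^3|\Delta|\le n^{10}/N$ for $i\in I$. For large $n$ it follows that $|b-b_I|\le1$, and so $|r_i(b)|\le n^4$ for every $i$. Therefore
$$T(b)\ge\frac{2p}n\log N-20\log n+\log\frac{|\hat\varepsilon|^2}{n},$$
which is the lower bound. ∎
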